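# How Many Samples Must Mixup Mix? A Sharp Worst-Case Threshold for Domain-Agnostic Contrastive Learning under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-agnostic contrastive learning replaces hand-designed augmentations by Mixup, which averages each sample with other samples. We determine how many others are needed, in the worst case, for population losses over unrestricted encoders. We assume that the classes in $\mathbb R^d$ satisfy a Poincaré inequality with constant $\kappa$ relative to an invertible pooled covariance. They need not have densities. For $2\le\kappa\le d^{o(1)}$, there is a sharp threshold at
$$m^*=\frac{\log d}{\log\frac{\kappa}{\kappa-1}}$$
mixing partners. With $(1+\varepsilon)m^*$ partners, every feature that is nearly invariant under Mixup is nearly constant on classes. If mixing nearly preserves labels, near-minimizers of the spectral contrastive loss therefore classify well. The same holds for InfoNCE with balanced classes and high enough temperature. With $(1-\varepsilon)m^*$ partners, there is a task on which every affine-equivariant augmentation fails: each encoder has a twin that is independent of the label and almost indistinguishable from it on training views. We also show that ordinary two-sample Mixup with anchor weight in $(1/2,1)$ has no dimension-free spectral gap even on log-concave data.

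## 1. Introduction

Contrastive learning trains an encoder to agree on random views of the same sample. It is useful when agreement on views forces agreement on classes. For images, practitioners arrange this through their knowledge of the domain. For tabular or scientific data, such knowledge is often unavailable.

Verma et al. (2021) proposed DACL, which makes a view by moving a sample towards another random sample. Their hypothesis was that noise drawn from the data itself rules out trivial solutions and so forces the network to learn useful features. Their analysis, a second-order expansion for binary classification, identifies a regularizer determined by the data covariance. It does not decide whether minimizers of the contrastive loss recover the classes. They left multiple classes, mixing more than two samples, and the choice of mixing policy to future work.

The difficulty is that data-dependent noise can be decoded. If the data are sparse or lie on a manifold, an average of a few samples may reveal its ingredients. An encoder can then match views without learning anything about classes. Covariances do not detect this, and Fisher-information arguments do not apply to data without a density. We find the number of samples at which decoding stops being possible.

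Our contributions are the following.

- We prove a within-class spectral gap for Mixup with $m$ partners whenever $d(1-1/\kappa)^m\le e^{-10}$, where $\kappa$ is the normalized Poincaré constant of the classes. It holds for all square-integrable features and any number of classes, and gives classification guarantees when mixing nearly preserves labels.
- We prove a worst-case impossibility theorem for all affine-equivariant augmentations. For $2\le\kappa\le d^{o(1)}$ it matches the positive result, including the leading constant. No such mixing policy improves on the threshold attained by plain averaging.
- We construct log-concave distributions on which two-sample Mixup with anchor weight in $(1/2,1)$ leaves a balanced feature almost invariant. At weight exactly $1/2$ this is impossible for every distribution.

## 2. Contrastive Learning: Problem Definition

A *task* is a law of $(X,y)\in\mathbb R^d\times[K]$ with $\mathbb E|X|^2<\infty$ and invertible pooled covariance $\Sigma=\mathbb E\operatorname{Cov}(X\mid y)$. For $\kappa>1$, call it *$\kappa$-connected* if
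$$\mathbb E\operatorname{Var}(f(X)\mid y)\le\kappa\,\mathbb E\big[\nabla f(X)^\top\Sigma\,\nabla f(X)\big]\tag{1}$$
for every $C^1$ function $f$ with bounded gradient.

This condition is invariant under invertible affine maps. Gaussian classes with a common covariance satisfy it for every $\kappa>1$. Translates of the uniform law on a product of $d/2$ circles satisfy it with $\kappa=2$. Any task whose classes are uniform on compact connected smooth manifolds satisfies it with some finite $\kappa$, which may be large.

An augmentation draws a *view* $Y$ from an anchor $X$ without seeing $y$. Let $Y^+$ be a conditionally independent view of the same anchor, and let $Y_1^-,Y_2^-,\dots$ be views of independent anchors. The *within-class gap* is
$$\operatorname{gap}=\inf_f\frac{\mathbb E\operatorname{Var}(f(Y)\mid X)}{\mathbb E\operatorname{Var}(f(Y)\mid y)},\tag{2}$$
taken over square-integrable $f$ with nonzero denominator. The numerator is the alignment loss $\frac12\mathbb E(f(Y)-f(Y^+))^2$. We write $\alpha$ for the Bayes error of predicting $y$ from $Y$.

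For a Borel encoder $h:\mathbb R^d\to\mathbb R^k$, we consider the spectral loss (HaoChen et al., 2021) and the InfoNCE loss used by DACL:
$$L_{\rm spec}(h)=-2\,\mathbb E\langle h(Y),h(Y^+)\rangle+\mathbb E\langle h(Y),h(Y_1^-)\rangle^2,$$
$$L_{\rm nce}(h)=\mathbb E\log\Big(1+\sum_{i=1}^n e^{\langle h(Y),\,h(Y_i^-)-h(Y^+)\rangle/\tau}\Big).$$
The first is minimized over square-integrable encoders and the second over unit-norm encoders. An *$\epsilon$-minimizer* has loss within $\epsilon$ of the infimum.

As in Saunshi et al. (2022), a sample is represented by $\bar h(X)=\mathbb E[h(Y)\mid X]$. We write $\operatorname{Err}(h)$ for the least error of a linear classifier on $\bar h(X)$.

## 3. Domain-Agnostic Contrastive Learning with Several Partners

Let the *partners* $X_1,\dots,X_m$ be independent unlabeled samples, drawn afresh for each view. We define *$m$-Mixup* by
$$Y=\lambda X+\frac{1-\lambda}{m}\sum_{j=1}^mX_j,\tag{3}$$
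where $\lambda\in(1/2,1)$ is independent of the data and has any fixed law. DACL corresponds to $m=1$ with $\lambda$ uniform on an interval.

### 3.1 Other Forms of Sample-Based Noise

An *equivariant rule with $m$ partners* is a Markov kernel from $(X,X_1,\dots,X_m)$ to $Y\in\mathbb R^d$ that commutes with every invertible affine map. Such a rule relies on no choice of coordinates or metric. Examples include (3), Dirichlet weights, extrapolation with negative weights, and Gaussian noise with the empirical covariance of the partners. The coordinatewise Binary-Mixup and Geometric-Mixup of Verma et al. are outside this class.

## 4. Theoretical Analysis

We first show that enough partners produce a gap, and that a gap yields classification. We then show that fewer partners do not suffice. All proofs are in Appendix A. Put
$$q=1-\frac1\kappa,\qquad m^*=\frac{\log d}{\log(1/q)},\qquad m_0=\Big\lceil\frac{\log d+10}{\log(1/q)}\Big\rceil .$$

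**Theorem 1.** *For every $\kappa$-connected task in $\mathbb R^d$ and every $m\ge m_0$, $m$-Mixup satisfies*
$$\operatorname{gap}\ \ge\ \gamma:=\frac{(\kappa+m-m_0)\,\mathbb E(1-\lambda)^2}{1000\,\kappa m^2}.$$

The proof moves a small shift of the anchor onto the partners, one at a time. A partner can move only along its own class, but on average it removes a fraction $1/\kappa$ of the squared shift that remains. After $m$ partners, the remainder summed over all $d$ directions is at most $dq^m$. The main step is to show that a small remainder is invisible to all measurable features, with no further loss in the dimension.

**Theorem 2.** *In the setting of Theorem 1, let $k\ge K\ge2$.*

*(i) Every $\epsilon$-minimizer of $L_{\rm spec}$ satisfies $\operatorname{Err}(h)\le32(\alpha+\epsilon)/\gamma$.*

*(ii) Suppose the classes are equally likely and $e^{2/\tau}\le1+(K-1)\gamma$. Then every $\epsilon$-minimizer of $L_{\rm nce}$ satisfies $\operatorname{Err}(h)\le C(\alpha+\epsilon)$, where $C$ depends only on $K,n,\tau$.*

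For example, suppose the class supports are at distance at least $r>0$ from one another and $\lambda$ is deterministic. The nearest-class predictor gives
$$\alpha\le\Pr\Big((1-\lambda)\Big|X-\tfrac1m\textstyle\sum_jX_j\Big|\ge r/2\Big)=o\big((1-\lambda)^2\big)\qquad(\lambda\to1),$$
because second moments are finite. Hence $\alpha/\gamma\to0$. With $m_0$ partners, weak enough mixing and accurate enough minimization of $L_{\rm spec}$, every such task is learned to arbitrary accuracy. The classes need not be linearly separable.

The next theorem shows that the same quantity $dq^m$ governs failure.

**Theorem 3.** *Take any $\kappa$-connected task in $\mathbb R^{d_0}$, and let $m\ge1$ and $d\ge d_0+2m+1$. One can append $d-d_0$ coordinates, independent of the original data and label, so that the task remains $\kappa$-connected and the following holds. There is a Borel map $D:\mathbb R^d\to\mathbb R^d$ such that, for every equivariant rule with $m$ partners:*

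*(i) For every encoder $h$, the twin $h'=h\circ D$ has $h'(X)$, $h'(Y)$ and, when defined, $\bar h'(X)$ independent of $y$.*

*(ii) For any $N$ views of i.i.d. samples, with any fixed pattern of shared anchors, the laws of $(Y_i)_{i\le N}$ and $(D(Y_i))_{i\le N}$ are within total variation distance $N\delta$, where*
$$\delta=(4m+2)\exp\Big(-\frac14\Big\lfloor\frac{d-d_0}{2m+1}\Big\rfloor q^{m+1}\Big).$$

When $\delta$ is small, no bounded loss computed from the embeddings of a batch can separate an encoder from its useless twin. For instance,
$$|L_{\rm nce}(h')-L_{\rm nce}(h)|\le4(n+2)\delta/\tau.\tag{4}$$
The task and $D$ are chosen before the rule, so tuning the rule to the task does not help.

**Corollary 4 (sharp threshold).** *Fix $\varepsilon\in(0,1)$, the law of $\lambda$, and integers $n\ge1$ and $k\ge K\ge2$. Let $d\to\infty$ with $2\le\kappa\le d^{o(1)}$ and $\tau$ bounded away from zero.*

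*(i) If $m\ge(1+\varepsilon)m^*$, then $m$-Mixup has $\operatorname{gap}\ge c/(\kappa m)$ on every $\kappa$-connected task. Here $c>0$ depends only on $\varepsilon$ and the law of $\lambda$.*

*(ii) If $1\le m\le(1-\varepsilon)m^*$, there is a $\kappa$-connected task with $K$ balanced, linearly separable classes on which Theorem 3 holds with $\delta\le\exp(-d^{\varepsilon-o(1)})$. On this task $m$-Mixup has $\operatorname{gap}\le\exp(-d^{\varepsilon-o(1)})$, and both losses have $\exp(-d^{\varepsilon-o(1)})$-minimizers that classify at chance. Moreover, $\alpha=0$ if $\lambda>1-1/(4K)$ almost surely.*

The coordinates appended in Theorem 3 are sparse, so one might expect a single partner to suffice for log-concave classes. It does not. For $k\ge2$, call $\phi:\mathbb R^d\to[k]$ a *$(k,\delta)$-shortcut* if
$$\Pr(\phi(Y)\ne\phi(Y^+))\le\delta\qquad\text{and}\qquad|\Pr(\phi(Y)=i)-1/k|\le\delta\ \text{ for all }i.$$

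**Theorem 5.** *Let $m=1$ and let $\lambda$ have any law on $(1/2,1)$. For every $k\ge2$ and $\delta>0$, some log-concave density, in some dimension, has a $(k,\delta)$-shortcut. If $\delta\le1/(2k)$, appending an independent vector with this density to any task gives $\operatorname{gap}\le4k\delta$ and a label-independent $(2k\delta+k^3\delta^2)$-minimizer of $L_{\rm spec}$.*

Two comparisons explain why this is unexpected. At $\lambda=1/2$, symmetry gives $\operatorname{Var}\mathbb E[f(Y)\mid X]\le\frac12\operatorname{Var}f(Y)$ for every distribution (Dembo, Kagan and Shepp, 2001). So the supremum of the maximal correlation of $X$ and $Y$ over log-concave laws jumps from $1/\sqrt2$ to $1$ as soon as $\lambda>1/2$.

Also, additive noise $\mathcal N(0,\sigma^2\Sigma)$ has $\operatorname{gap}\ge\sigma^2/(\sigma^2+\kappa)$, by (1) and Gaussian integration by parts (cf. Klartag and Ordentlich, 2025). The recently announced proofs of the Kannan–Lovász–Simonovits conjecture (Song and Zhang, 2026; Bizeul, Klartag and Lehec, 2026) bound $\kappa$ by an absolute constant for a single log-concave class. Given those results, covariance-matched Gaussian noise has a dimension-free gap on this family, while two-sample Mixup does not. Our proofs do not use them.

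## 5. Related Work

**Contrastive learning:** Arora et al. (2019) analyze positive pairs that are independent given the class. HaoChen et al. (2021) replace this assumption by expansion of the augmentation graph, and verify expansion for Gaussian noise on mixtures of manifolds. Theorem 2(i) is a version of their transfer argument. Theorem 2(ii) adapts the convexity argument for simplex representations (Awasthi, Dikkala and Kamath, 2022). The new input to both is Theorem 1. Saunshi et al. (2022) show that disjoint augmentations admit useless minimizers, obtained by permuting the identities of samples. Chen, Luo and Li (2021) suppress features experimentally by adding bits shared between views. Theorem 3 builds on these ideas, but its identifier must survive every equivariant rule while respecting (1).

**Mixup-based methods:** Mixup is due to Zhang et al. (2018). Verma et al. (2021) and Lee et al. (2021) use it for domain-agnostic contrastive learning. Venkataramanan et al. (2023) study mixing many samples empirically. Chidambaram et al. (2022) study the recovery of a finite dataset from its midpoints. We know of no earlier threshold for the number of partners.

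**Sums of independent vectors:** Johnson and Barron (2004) and, with dimension-free constants, Maitre (2026) prove decay of Fisher information under a Poincaré inequality. Their bounds are vacuous for singular summands. Courtade, Fathi and Pananjady (2019) construct the Stein kernels we use and obtain Wasserstein bounds, which do not control measurable features. Our iteration of these kernels is modeled on the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Lemma 7 is a quantitative relative of the absolute continuity theorem of De Philippis and Rindler (2016). Its proof uses the entropy and time-reversal method of Föllmer (1985).

## 6. Discussion and Future Work

Under (1), and in the range of Corollary 4, Mixup excludes within-class shortcuts on every task once the number of partners passes $(1+o(1))m^*$. No equivariant rule does so asymptotically sooner. These statements concern population losses and unrestricted encoders. The decoder in Theorem 3 reads a very small signal, and we do not claim that gradient training finds it. The theorem shows that success with few partners must rely on further structure in the data or on the bias of the learner. Theorem 5 gives no rate in the dimension. We leave open whether a constant number of partners, perhaps two, gives a dimension-free gap for log-concave laws.

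## References

- Arora, Khandeparkar, Khodak, Plevrakis, Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- Awasthi, Dikkala, Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
- Bizeul, Klartag, Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- Chen, Luo, Li. Intriguing properties of contrastive losses. NeurIPS, 2021.
- Chidambaram, Wang, Hu, Wu, Ge. Towards understanding the data dependency of Mixup-style training. ICLR, 2022.
- Courtade, Fathi, Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. Ann. IHP Probab. Stat., 2019.
- Dembo, Kagan, Shepp. Remarks on the maximum correlation coefficient. Bernoulli, 2001.
- De Philippis, Rindler. On the structure of $\mathcal A$-free measures and applications. Ann. of Math., 2016.
- Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
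- HaoChen, Wei, Gaidon, Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- Johnson, Barron. Fisher information inequalities and the central limit theorem. Probab. Theory Related Fields, 2004.
- Klartag, Ordentlich. The strong data processing inequality under the heat flow. IEEE Trans. Inform. Theory, 2025.
- Lee, Zhu, Sohn, Li, Shin, Lee. i-Mix: A domain-agnostic strategy for contrastive representation learning. ICLR, 2021.
- Lehec. Representation formula for the entropy and functional inequalities. Ann. IHP Probab. Stat., 2013.
- Maitre. A dimension-free bound for the entropic central limit theorem. arXiv:2612.22618, 2026.
- Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. ICML, 2022.
- Song, Zhang. An O(1) bound for the KLS constant. arXiv:2610.01447, 2026.
- Strohmer, Vershynin. A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl., 2009.
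- Venkataramanan, Kijak, Amsaleg, Avrithis. Embedding space interpolation beyond mini-batch, beyond pairs and beyond examples. NeurIPS, 2023.
- Verma, Luong, Kawaguchi, Pham, Le. Towards domain-agnostic contrastive learning. ICML, 2021. arXiv:2011.04419.
- Zhang, Cissé, Dauphin, Lopez-Paz. mixup: Beyond empirical risk minimization. ICLR, 2018.

# Appendix

## A. Proofs

For matrices and tensors, $|\cdot|$ is the Euclidean norm of the entries. Total variation distance $\operatorname{TV}$ takes values in $[0,1]$. A *test function* is $C^1$ with bounded gradient.

### A.1 Proof of Theorem 1

By affine invariance, assume $\Sigma=I$. Let $S=X_1+\dots+X_m$. We start with an integration by parts formula for $S$ with a geometrically small remainder.

**Lemma 6.** *Put $\rho=q^{m_0}$ and $J=(\kappa+(m-m_0)/2)^{-1}$. There are a random matrix $R$ and a random vector $\xi$ such that, for all test functions $f$ and all $v\in\mathbb R^d$,*
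$$\mathbb E[(I-R)^\top\nabla f(S)]=\mathbb E[\xi f(S)],\qquad\mathbb E|Rv|^2\le\rho|v|^2,\qquad\mathbb E\langle\xi,v\rangle^2\le J|v|^2.\tag{5}$$

*Proof.* Let $Z=X-\mathbb E[X\mid y]$. By (1) and Cauchy–Schwarz,
$$|\mathbb E[\langle Z,v\rangle f(X)]|\le\sqrt\kappa\,|v|\,(\mathbb E|\nabla f(X)|^2)^{1/2}.$$
Apply the Riesz representation theorem on the $L^2$ closure of the gradients. The representing vector field is linear in $v$, so there is a matrix field $\Theta$ with
$$\mathbb E\langle\Theta(X)v,\nabla f(X)\rangle=\mathbb E[\langle Z,v\rangle f(X)],\qquad\mathbb E|\Theta(X)v|^2\le\kappa|v|^2.\tag{6}$$
Taking $f$ linear gives $\mathbb E\Theta(X)=I$.

Give the partners their latent labels and define $Z_j$ accordingly. For deterministic steps $\eta_j$, set
$$R_0=I,\qquad R_j=(I-\eta_j\Theta(X_j))R_{j-1},\qquad R=R_m,\qquad\xi=\sum_j\eta_jR_{j-1}^\top Z_j .$$
Then $(I-R)v=\sum_j\eta_j\Theta(X_j)R_{j-1}v$. Since $R_{j-1}$ does not depend on the $j$th partner, we can apply (6) to the $j$th term conditionally on the other partners. This proves the identity in (5).

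Let $\pi(\eta)=1-2\eta+\kappa\eta^2$. Independence gives $\mathbb E|R_jv|^2\le\pi(\eta_j)\mathbb E|R_{j-1}v|^2$. The terms of $\xi$ are martingale differences, so
$$\mathbb E|Rv|^2\le|v|^2\prod_j\pi(\eta_j),\qquad\mathbb E\langle\xi,v\rangle^2\le|v|^2\sum_j\eta_j^2\prod_{i<j}\pi(\eta_i).$$

Call the last sum the *cost* of the sequence of steps. A sequence of $m_0$ steps equal to $1/\kappa$ has product $q^{m_0}$ and cost at most $1/\kappa$. Given a sequence of cost at most $1/a$ with $a\ge\kappa$, prepend $\eta=1/(a+\kappa)$. The product does not increase, and the new cost is at most
$$\eta^2+\frac{\pi(\eta)}a=\frac1a\Big(1-\frac1{a+\kappa}\Big)\le\frac1a\Big(1-\frac1{2a}\Big)\le\frac1{a+1/2}.$$
Doing this $m-m_0$ times proves the lemma. ∎

The law of $S$ may still have a singular part. The next lemma shows that it is nevertheless close to a law that is stable under shifts.

**Lemma 7.** *Suppose (5) holds with $\rho,J>0$. Let $S'$ be $S$ plus an independent $\mathcal N(0,2(\rho/J)I)$ vector. Then*
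$$\operatorname{TV}(S,S')\le13\sqrt{d\rho},\qquad\operatorname{TV}(S',S'+v)\le\sqrt J\,|v|\quad\text{for all }v.$$

*Proof.* Let $B$ be a Brownian motion independent of $(S,R,\xi)$. Put $S_t=S+B_t$ and $t_0=\rho/J$. Let $\varphi_t$ and $p_t$ be the densities of $B_t$ and $S_t$. For $t>0$, define the smooth fields
$$u_t=\nabla\log p_t,\qquad M_t(z)=\mathbb E[R^\top\mid S_t=z],\qquad b_t(z)=\mathbb E[\xi\mid S_t=z].$$
Taking $f=\varphi_t(z-\cdot)$ in (5) gives
$$\nabla p_t(z)=\mathbb E[R^\top\nabla\varphi_t(z-S)]-\mathbb E[\xi\varphi_t(z-S)].\tag{7}$$
Hence $\int|\langle v,\nabla p_t\rangle|\le(\sqrt{\rho/t}+\sqrt J)|v|$. At $t=2t_0$, integrating along the shift proves the second claim. We prove the first claim in two steps.

*Step 1: bounding the score where $M$ is small.* Fix $t$, drop it from the notation, and write $\|\cdot\|$ for the $L^2(p)$ norm. With divergence taken row by row, (7) reads
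$$u=\operatorname{div}M+Mu-b.\tag{8}$$
Let $\chi=\min\{1,(2-8|M|)_+\}$. It equals $1$ where $|M|\le1/8$ and vanishes where $|M|\ge1/4$. Also $|M||\nabla\chi|\le2|\nabla M|$ almost everywhere.

Put $A=\chi\sqrt p\,M$. The product rule and (8) give
$$|\nabla A|\le\sqrt p\,\big(3|\nabla M|+\tfrac18\chi|u|\big),\qquad\chi\sqrt p\,u=\operatorname{div}A+\sqrt p\,\big(\tfrac12\chi Mu-M\nabla\chi-\chi b\big).$$
Since $u_t(S_t)=-\mathbb E[B_t\mid S_t]/t$, we have $\|u\|^2\le d/t<\infty$. So $A\in H^1(\mathbb R^d)$ whenever $\|\nabla M\|<\infty$.

By Plancherel's theorem, $\int|\operatorname{div}A|^2\le\int|\nabla A|^2$. This step avoids the factor $d$ that a pointwise bound would lose. Therefore
$$\|\chi u\|\le5\|\nabla M\|+\tfrac14\|\chi u\|+\|b\|.$$
Rearranging and using $\|b\|^2\le dJ$, we obtain
$$\|\chi u\|^2\le47\big(\|\nabla M\|^2+dJ\big).\tag{9}$$

*Step 2: reversing time.* Fix $0<s<t_0$, and put $V_r=S_{t_0-r}$ for $0\le r\le t_0-s$. By time reversal (Föllmer, 1985),
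$$dV_r=u_{t_0-r}(V_r)\,dr+dW_r,$$
where $W$ is a Brownian motion in the filtration of $V$.

The increments of $B$ after time $t$ are independent of $(R,S_t)$. Hence $M_{t_0-r}(V_r)$ is the conditional expectation of $R^\top$ in this filtration. It is a continuous martingale with second moment at most $\mathbb E|R|^2\le d\rho$. Computing its quadratic variation by Itô's formula gives
$$\int_s^{t_0}\|\nabla M_t\|_{L^2(p_t)}^2\,dt\le d\rho.\tag{10}$$

Let $\sigma$ be the first time this martingale has norm at least $1/8$, or $t_0-s$ if there is no such time. Doob's inequality gives
$$\Pr(\sigma<t_0-s)\le\min\{1,64d\rho\}\le8\sqrt{d\rho}.$$
By (9) and (10),
$$\mathbb E\int_0^\sigma|u_{t_0-r}(V_r)|^2dr\le47(d\rho+t_0dJ)=94\,d\rho.$$

Define $\widetilde V_r=V_0+W_r+\int_0^{r\wedge\sigma}u_{t_0-r'}(V_{r'})\,dr'$. It agrees with $V$ unless $\sigma<t_0-s$. The law of a Brownian motion with an adapted drift has relative entropy, with respect to Wiener measure, at most half the expected integral of the squared drift (Lehec, 2013, Proposition 1). Apply this conditionally on $V_0$. Pinsker's inequality then gives
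$$\operatorname{TV}(\widetilde V,\,V_0+W)\le\sqrt{47d\rho/2}\le5\sqrt{d\rho}.$$

At time $t_0-s$, the process $V$ has density $p_s$, while $V_0+W$ has density $p_{2t_0-s}$. Thus $\operatorname{TV}(p_s,p_{2t_0-s})\le13\sqrt{d\rho}$. Let $s\to0$ and use the lower semicontinuity of total variation under weak convergence. ∎

It remains to turn the additive error in Lemma 7 into a true spectral gap. We do this by replacing conditional means with smoothed medians.

*Proof of Theorem 1.* Since $d\rho\le e^{-10}$, we have $\operatorname{TV}(S,S')\le1/8$. By truncation and rescaling, it suffices to treat Borel $f$ with values in $[0,1]$. Let $g(x)=\mathbb E[f(Y)\mid X=x]$, and put
$$\mathcal D=\mathbb E\operatorname{Var}(f(Y)\mid X),\qquad\mathcal V=\mathbb E\operatorname{Var}(g(X)\mid y).$$
The denominator in (2) equals $\mathcal D+\mathcal V$.

Fix a value of $\lambda$ and define
$$s_\lambda(x)^2=\mathbb E\big(f(\lambda x+\tfrac{1-\lambda}mS)-g(x)\big)^2,\qquad H(x,t)=\Pr\big(f(\lambda x+\tfrac{1-\lambda}mS')>t\big).$$
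The function $H$ is smooth in $x$. By Lemma 7, $|\nabla_xH|\le L:=m\sqrt J/(1-\lambda)$. For $t>g(x)+3s_\lambda(x)$, Chebyshev's inequality gives $H(x,t)\le\frac19+\frac18<\frac14$. Likewise $H(x,t)>\frac34$ for $t<g(x)-3s_\lambda(x)$.

Choose a smooth function $\psi$ that equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac34,1]$, and satisfies $0\le\psi'\le3$. Then $\tilde g(x)=\int_0^1\psi(H(x,t))\,dt$ is a test function, and
$$|\tilde g-g|\le3s_\lambda,\qquad|\nabla\tilde g|\le18Ls_\lambda .$$
Apply (1) to $\tilde g$. Since $\kappa m^2J\ge m^2/(1+m/2)\ge2/3$, we get
$$\sqrt{\mathcal V}\le(3+18\sqrt\kappa L)\,\|s_\lambda(X)\|_2\le22\sqrt\kappa L\,\|s_\lambda(X)\|_2.$$
Square, multiply by $(1-\lambda)^2$, and average over $\lambda$. The average of $\|s_\lambda(X)\|_2^2$ is $\mathcal D$, so $\mathbb E(1-\lambda)^2\,\mathcal V\le484\,\kappa m^2J\,\mathcal D$. Therefore
$$\mathbb E(1-\lambda)^2\,(\mathcal D+\mathcal V)\le486\,\kappa m^2J\,\mathcal D.$$
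Finally, $J\le2/(\kappa+m-m_0)$. ∎

### A.2 Proof of Theorem 2

Let $\hat y(Y)$ be a Bayes predictor.

*Part (i).* Define $T$ on $L^2(Y)$ by $\langle f,Tf'\rangle=\mathbb E f(Y)f'(Y^+)$. Then $0\preceq T\preceq I$ and $\langle f,(I-T)f\rangle=\mathbb E\operatorname{Var}(f(Y)\mid X)$. Let $\ell_1\ge\ell_2\ge\dots$ be its min-max values. On the subspace $\mathbb E[f(Y)\mid y]=0$, which has codimension at most $K$, Theorem 1 gives $\langle f,Tf\rangle\le(1-\gamma)\|f\|^2$. Hence $\ell_{k+1}\le1-\gamma$.

Let $P$ project onto the span of the coordinates of $h$, and let $H=\sum_ih_i\otimes h_i$. Then
$$L_{\rm spec}(h)=\|H-PTP\|_{\rm HS}^2-\|PTP\|_{\rm HS}^2\ge-\operatorname{tr}(PT^2)\ge-k.\tag{11}$$
Taking $H=PTP$ on approximate top eigenspaces shows that $\inf L_{\rm spec}\le-\sum_{i\le k}\ell_i^2$.

Let $G=(T^2-\ell_{k+1}^2)_+$, whose trace is $\sum_{i\le k}(\ell_i^2-\ell_{k+1}^2)$. Let $Q$ be the spectral projection of $T$ on $(1-\gamma/2,1]$, so that $G\succeq(\gamma/4)Q$. Since $\operatorname{tr}(PT^2)\le\operatorname{tr}(PG)+k\ell_{k+1}^2$,
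$$\epsilon\ge\operatorname{tr}((I-P)G)\ge\tfrac\gamma4\|(I-P)Q\|_{\rm HS}^2.$$

The functions $f_c=\mathbf 1\{\hat y=c\}$ are orthogonal and have norm at most $1$. They satisfy
$$\sum_c\langle f_c,(I-T)f_c\rangle=\Pr(\hat y(Y)\ne\hat y(Y^+))\le2\alpha.$$
Consequently $\sum_c\|(I-Q)f_c\|^2\le4\alpha/\gamma$ and $\sum_c\|(I-P)Qf_c\|^2\le4\epsilon/\gamma$.

Write $(Pf_c)_c=Wh$ for a matrix $W$, and let $e_y$ be the one-hot label. By Jensen's inequality and the triangle inequality,
$$\mathbb E|W\bar h(X)-e_y|^2\le\big(\sqrt{4\epsilon/\gamma}+\sqrt{4\alpha/\gamma}+\sqrt{2\alpha}\big)^2\le16(\alpha+\epsilon)/\gamma.$$
Every misclassified point contributes at least $1/2$ to the integrand, which proves (i).

*Part (ii).* Let $y_i$ be the label of the $i$th negative. Put
$$\Lambda(z)=\log\Big(1+\sum_ie^{z_i}\Big),\qquad z_i=\frac{\langle h(Y),h(Y_i^-)-h(Y^+)\rangle}\tau,\qquad z_i^*=-\frac{K\,\mathbf 1\{y_i\ne y\}}{(K-1)\tau}.$$
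Mapping $\hat y$ to the vertices of a regular simplex gives $z=z^*$ whenever all $n+2$ predictions are correct. Hence
$$\inf L_{\rm nce}\le\mathbb E\Lambda(z^*)+4(n+2)\alpha/\tau.\tag{12}$$

On the segment from $z^*$ to $z$, all softmax weights $w_0,\dots,w_n$ are at least $e^{-2/\tau}/(n+1)$. By Cauchy–Schwarz, $\nabla^2\Lambda\succeq w_0\operatorname{diag}(w_1,\dots,w_n)$. Thus
$$L_{\rm nce}(h)-\mathbb E\Lambda(z^*)\ge n\,\mathbb E[\partial_1\Lambda(z^*)(z_1-z_1^*)]+\frac{ne^{-4/\tau}}{2(n+1)^2}\,\mathbb E(z_1-z_1^*)^2.\tag{13}$$

We claim that the first term is nonnegative. Let $a_c=\mathbb E[h(Y)\mid y=c]$, $v=1-\mathbb E|a_y|^2$ and $\mathcal D=1-\mathbb E|\bar h(X)|^2$. Theorem 1, summed over coordinates, gives $\mathcal D\ge\gamma v$. The mean of $\langle h(Y),h(Y_1^-)\rangle$ given $y_1=y$ is $1-v$. Given $y_1\ne y$, it is at least $-(1-v)/(K-1)$, because $|\mathbb Eh(Y)|^2\ge0$.

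By balance, $(z_2^*,\dots,z_n^*)$ is independent of $(z_1,z_1^*)$. Let $w_=$ and $w_{\ne}$ be the conditional means of $\partial_1\Lambda(z^*)$ in the two cases. Then $w_{\ne}\ge e^{-2/\tau}w_=$, so
$$K\tau\,\mathbb E[\partial_1\Lambda(z^*)(z_1-z_1^*)]\ge w_=(\mathcal D-v)+w_{\ne}\big((K-1)\mathcal D+v\big)\ge w_=\,v\,\big[e^{-2/\tau}(1+(K-1)\gamma)-1\big]\ge0.$$
By (12) and (13), $\mathbb E(z_1-z_1^*)^2\le C_{n,\tau}(\alpha+\epsilon)$.

Finally,
$$\tau\,\mathbb E[z_1-z_1^*\mid X,y,y_1=c]=\langle\bar h(X),a_c\rangle-|\bar h(X)|^2+\tfrac K{K-1}\mathbf 1\{c\ne y\}.$$
If the classifier $\arg\max_c\langle\bar h(X),a_c\rangle$ errs, two of these $K$ numbers differ by at least $1$. Their mean square is then at least $1/(2K)$. Hence $\operatorname{Err}(h)\le2K\tau^2\,\mathbb E(z_1-z_1^*)^2$. ∎

### A.3 Proof of Theorem 3

We first reduce equivariant rules to random affine combinations.

**Lemma 8.** *For an equivariant rule with $m<d$ partners, there is a law of real weights $(\beta_0,\dots,\beta_m)$ with sum $1$ such that, on every affinely independent input, the output is distributed as $\sum_j\beta_jx_j$.*

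*Proof.* The input $(0,e_1,\dots,e_m)$ is fixed by the map that doubles the last $d-m$ coordinates. Its output law is therefore invariant under this map, so those coordinates vanish almost surely. The remaining coordinates define $\beta_1,\dots,\beta_m$. Every affinely independent input is an invertible affine image of this one. ∎

*The appended coordinates.* Choose $\theta\in(1/\kappa,1)$ with $(1-\theta)^{m+1}\ge q^{m+1}/2$. Let $U_i=B_iG_i/\sqrt\theta$, where the masks $B_i$ are Bernoulli$(\theta)$, the $G_i$ are standard Gaussian, and all are independent.

Split the new coordinates into $2m+1$ groups, each of size at least $n_0=\lfloor(d-d_0)/(2m+1)\rfloor$. Let $s$ be an independent uniform variable on $[0,1]$, and let $\eta>0$. For coordinate $i$ in group $r\in\{1,\dots,2m+1\}$, set
$$V_i=U_i+\eta s^r .$$

*Connectedness.* Apply the Gaussian Poincaré inequality to the odd extensions of the two halves of $f-f(0)$. This gives $\mathbb E(f(G_i)-f(0))^2\le\mathbb Ef'(G_i)^2$. Therefore
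$$\operatorname{Var}f(U_i)\le\theta\,\mathbb E\big(f(G_i/\sqrt\theta)-f(0)\big)^2\le\mathbb Ef'(G_i/\sqrt\theta)^2\le\theta^{-1}\mathbb Ef'(U_i)^2.$$
The variable $s$ has Poincaré constant at most $1$. Tensorizing over $(U,s)$ gives
$$\operatorname{Var}f(V)\le\big(\theta^{-1}+\eta^2d(2m+1)^2\big)\,\mathbb E|\nabla f(V)|^2.$$
Fix $\eta$ so small that this constant is at most $\kappa$. Since $\operatorname{Cov}V\succeq I$, a further tensorization shows that the enlarged task is $\kappa$-connected.

*Affine independence.* Index the anchor by $0$, and choose one coordinate from each of the groups $1,\dots,m$. Form the square matrix whose $j$th row consists of $1$ and these coordinates of sample $j$. Given the $U$'s, its determinant is a polynomial in $s_0,\dots,s_m$. The top-degree part is $\eta^m$ times the Vandermonde determinant, so the determinant is almost surely nonzero. By Lemma 8, we may take $Y=\sum_j\beta_jX_j$ with $\beta$ independent of the data.

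*Decoding.* Condition on $\beta$, the $s_j$ and all masks. Each coordinate of $Y$ in group $r$ equals $\eta\sum_j\beta_js_j^r$ plus a centered Gaussian, independently across coordinates. That Gaussian is zero if all $m+1$ masks at the coordinate vanish. Almost surely, no value other than $\eta\sum_j\beta_js_j^r$ occurs twice in the group.

The number $N_r$ of coordinates in group $r$ at which all masks vanish is binomial, and
$$\Pr(N_r\le1)\le2\,\mathbb E2^{-N_r}\le2e^{-n_0q^{m+1}/4}.$$
So, with probability at least $1-\delta$, the repeated values reveal the moments of orders $1,\dots,2m+1$ of the signed measure that puts mass $\beta_j$ at $s_j$. Its total mass is $1$.

These moments determine the measure among those with at most $m+1$ atoms. Indeed, the difference of two candidates has at most $2m+2$ atoms and $2m+2$ vanishing moments, so it is zero by the Vandermonde determinant. The inverse of this injective moment map is Borel by the Lusin–Souslin theorem.

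*The twin.* Choose a Borel map $\Phi:[0,1]\to\mathbb R^d$ such that $\Phi(s)$ has the law of the enlarged $X$. Let $D$ decode the measure and return $\sum_j\beta_j\Phi(s_j)$, or return $0$ if decoding fails. Then $D$ reads only the appended coordinates, and $\beta$ is independent of the data. This proves (i).

Replacing every sample by $\Phi$ of its own variable $s$ produces another i.i.d. sample from the data law. The views built from it with the same weights have the same joint law as $(Y_i)_{i\le N}$. They equal $(D(Y_i))_{i\le N}$ with probability at least $1-N\delta$. This proves (ii). ∎

### A.4 Proof of Corollary 4

We record the effect of a shortcut, which is also needed for Theorem 5.

**Lemma 9.** *Under $m$-Mixup, let $\phi$ be a $(k,\delta)$-shortcut that reads only a block of coordinates independent of the label, with $\delta\le1/(2k)$. Then $\operatorname{gap}\le4k\delta$, and $h=\sqrt k\,e_\phi$ is a label-independent $(2k\delta+k^3\delta^2)$-minimizer of $L_{\rm spec}$.*

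*Proof.* For $f=\mathbf 1\{\phi=1\}$, the numerator in (2) is at most $\delta/2$ and the denominator is at least $1/(8k)$. Also $L_{\rm spec}(h)\le-2k(1-\delta)+k^2(1/k+k\delta^2)$. Compare this with the bound $-k$ in (11), which holds for every augmentation. ∎

For (i), we have $m_0=(1+o(1))m^*$. So $m-m_0\ge c_\varepsilon m$ for large $d$, and Theorem 1 applies.

For (ii), apply Theorem 3 to equally likely classes that are uniform on $[2c,2c+1]\subset\mathbb R$, for $c\in[K]$. They satisfy (1) with constant $12/\pi^2<2$. Since $m\le\kappa\log d=d^{o(1)}$ and $q^{m+1}\ge d^{\varepsilon-1}/2$, we get $\delta\le\exp(-d^{\varepsilon-o(1)})$. The claim for InfoNCE follows from (4).

Under $m$-Mixup, the heaviest decoded atom is $s_0$. Assigning it to one of $k$ equal subintervals of $[0,1]$ gives a $(k,2\delta)$-shortcut. Lemma 9 then gives the claims for the gap and the spectral loss. If $\lambda>1-1/(4K)$, mixing moves the first coordinate by less than $1/2$, so $\alpha=0$. ∎

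### A.5 Proof of Theorem 5

Let $X,X'$ be independent draws from a log-concave density, with first coordinates $t,t'$. Let $Y=\lambda X+(1-\lambda)X'$, and put
$$(a,b)=\frac{(\lambda,1-\lambda)}{\sqrt{\lambda^2+(1-\lambda)^2}},\qquad U=at+bt',\qquad W=-bt+at'.$$
Then $t=aU-bW$ and $t'=bU+aW$. Given $\lambda$, the view reveals $U$, so it suffices to estimate $W$.

Call a continuous function $\Delta:(1/2,1)\to(0,1]$ *attainable* if there are log-concave densities and estimators $\widehat W$ along a sequence of which, for almost every $\lambda$ under its given law,
$$(U,\widehat W,W-\widehat W)\Rightarrow\mathcal N\big(0,\operatorname{diag}(1,1-\Delta,\Delta)\big).\tag{14}$$
The densities may have any dimension but must not depend on $\lambda$. The estimators must be continuous functions of $(\lambda,Y)$. The standard Gaussian with $\widehat W=0$ shows that $\Delta\equiv1$ is attainable.

**Lemma 10.** *If $\Delta$ is attainable, then so is the function $\Delta_*$ defined by*
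$$\frac1{\Delta_*}=\frac1\Delta+\frac{(a-b)^2}{2(2-\Delta)}.$$

*Proof.* Take a density $\nu$ from a sequence satisfying (14). For blocks $x_1,\dots,x_N$ with first coordinates $t_i$, put $Q=\sum_it_i^2/\sqrt{2N}$. For $A>0$, consider the density proportional to
$$\mathbf 1\{s\ge Q\}\,e^{-As}\prod_{i=1}^N\nu(x_i).\tag{15}$$
It is log-concave because $Q$ is convex. Under it, the blocks are independent with density proportional to $e^{-At_i^2/\sqrt{2N}}\nu(x_i)$. Moreover $s=Q+E/A$, where $E$ is an independent standard exponential variable.

Mix two independent draws from (15), and apply the old estimator to each block. This gives $N$ i.i.d. triples. Their law is the old law of $(U,\widehat W,W-\widehat W)$, reweighted by the bounded continuous function $\exp(-A(U^2+W^2)/\sqrt{2N})$. We take three limits in order.

1. Move along the sequence of densities $\nu$. The triples converge to centered Gaussians with a covariance $C_{N,A}(\lambda)$ that is continuous in $\lambda$. As $N\to\infty$, this covariance tends to the one in (14).

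2. Let $N\to\infty$. For a quadratic form $P$ in the triple, let $[P]$ be $N^{-1/2}$ times the sum of $P$ over the blocks, with each term centered at its mean under $\mathcal N(0,C_{N,A})$. By Lyapunov's central limit theorem, the variables $[P]$ converge jointly to centered Gaussians. Their covariances are those of the corresponding quadratic forms in the Gaussian vector of (14).

3. Let $A\to\infty$. The centering constant of $t^2$ is $(1+2A/\sqrt{2N})^{-1}$, which does not depend on $\lambda$. We may therefore translate $s$ so that its values in the two draws are $[t^2]/\sqrt2+E/A$ and $[t'^2]/\sqrt2+E'/A$. We make it the new first coordinate. The exponential terms vanish in the limit.

In the limit, the new first coordinates $t_*=[t^2]/\sqrt2$ and $t_*'=[t'^2]/\sqrt2$ are independent standard Gaussians. So are their rotations $U_*$ and $W_*$. The new view and $\lambda$ determine $U_*$ and the three statistics $[U^2]$, $[U\widehat W]$, $[\widehat W^2]$. Let $\mathcal O$ be the span of these three statistics.

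The variables
$$e_1=[U(W-\widehat W)],\qquad e_2=[W^2-\widehat W^2]/\sqrt2$$
are orthogonal to $\mathcal O$ and to each other. Their variances are $\Delta$ and $\Delta(2-\Delta)$. Expanding $t^2$ and $t'^2$ gives, modulo $\mathcal O$,
$$t_*\equiv-\sqrt2ab\,e_1+b^2e_2,\qquad t_*'\equiv\sqrt2ab\,e_1+a^2e_2.$$
The coefficient matrix has determinant $-\sqrt2ab$.

Let $r_U$ and $r_W$ be the components of $U_*$ and $W_*$ orthogonal to $\mathcal O$. Rotation preserves Gram determinants, so the Gram determinant of $(r_U,r_W)$ is $2a^2b^2\Delta^2(2-\Delta)$. Also
$$r_U=\sqrt2ab(b-a)e_1+ab(a+b)e_2,\qquad\mathbb Er_U^2=a^2b^2\Delta\big(4-(a+b)^2\Delta\big)>0.$$

The projection of $W_*$ on the span of $\mathcal O$ and $U_*$ is
$$\widehat W_*=(W_*-r_W)+\frac{\mathbb Er_Wr_U}{\mathbb Er_U^2}\,r_U.$$
It is a linear combination of the four observed statistics with coefficients continuous in $\lambda$. We use the same combination as the estimator before taking limits. The limiting variables $U_*$, $\widehat W_*$ and $W_*-\widehat W_*$ are orthogonal and jointly Gaussian, and
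$$\mathbb E(W_*-\widehat W_*)^2=\frac{2a^2b^2\Delta^2(2-\Delta)}{\mathbb Er_U^2}=\frac{2\Delta(2-\Delta)}{4-(a+b)^2\Delta}=\Delta_*.$$

Each of the three limits also holds in the bounded-Lipschitz metric averaged over $\lambda$, by dominated convergence. A diagonal choice, followed by passage to a subsequence, gives a single sequence that converges for almost every $\lambda$. ∎

*Proof of Theorem 5.* After $j$ applications of Lemma 10, we have $1/\Delta\ge1+j(a-b)^2/4$. Since $a>b$, the attainable functions tend to $0$ pointwise. Hence there are log-concave densities for which $t$ is arbitrarily close in law to $\mathcal N(0,1)$, and $\hat t=aU-b\widehat W$ is arbitrarily close to $t$ in probability, with $\lambda$ now random.

The estimator $\hat t$ still uses $\lambda$. To remove this dependence, append many independent standard Gaussian coordinates, which preserves log-concavity. Their mean square in the view converges to $\lambda^2+(1-\lambda)^2$, which determines $\lambda\in(1/2,1)$. Since $\hat t$ is continuous in $\lambda$, substituting the resulting estimate changes it arbitrarily little in probability.

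Let $\phi(Y)$ record which of the $k$ equiprobable standard Gaussian quantile intervals contains $\hat t$. With probability arbitrarily close to $1$, this is the interval that contains $t$. So $\phi$ is a $(k,\delta)$-shortcut for a suitable choice of density. The remaining claims follow from Lemma 9. ∎
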